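# THE MAYNE–POLAK ALGORITHM CAN CONSTRUCT EXPONENTIALLY MANY SWITCHINGS ON CONVEX CONTROL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the switchings of the controls constructed by the Mayne–Polak strong variations algorithm, in the exact form analyzed by Williamson and Polak. Consider a convex problem with analytic data and finitely many control values, with ties broken in a fixed order and a step function as initial control. Then the iterates have at most $2^{C/\varepsilon}$ switchings until the optimality function is within $\varepsilon$ of zero. This bound is attained, up to the constant $C$, in a compact family of polynomial problems with nine states, the problem depending on $\varepsilon$. Single polynomial problems attain it up to an arbitrarily small loss in the power of $1/\varepsilon$. Every example has an optimal control with at most two switchings.

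## 1. Introduction

A strong variations algorithm improves a control by overwriting it, on a selected set of times, with a minimizer of the Hamiltonian. When there are finitely many control values, an iterate is naturally stored as a list of switchings, and the differential equations are integrated from one switching to the next. The effort spent on an iteration thus depends on the length of this list.

Williamson and Polak [13] used relaxed controls to prove that the sequences constructed by the algorithm of Mayne and Polak [10] have accumulation points, and that an optimality function $\theta$ vanishes at each of them. Their proof rests on the fact that every iteration lowers the cost by at least a fixed multiple of $\theta^2$. Hence $O(\varepsilon^{-2})$ iterations suffice to reach $|\theta|\le\varepsilon$. For convex problems the argument of Frank and Wolfe [6] reduces this to $O(\varepsilon^{-1})$. The relaxed topology, however, is designed to ignore rapid switching, and so the theory gives no information on the size of the iterates.

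In this paper we show that no polynomial bound on that size can be added to the theory, even for convex problems. Our examples have dynamics $\dot x=u$ in $R^9$, a fixed finite control set, and polynomial costs which are convex in the state and linear in the control. The initial control has 129 switchings, and some optimal control has at most two. We prove the following.

(i) For each small $\varepsilon$ there is such a problem, of degree six and with coefficients bounded independently of $\varepsilon$, on which the algorithm constructs a control with at least $2^{c/\varepsilon}$ switchings before it reaches $|\theta|\le\varepsilon$ (Theorem 2).

(ii) This is the worst possible order. The upper bound $2^{C/\varepsilon}$ holds uniformly on compact analytic families of convex problems with a finite control set, provided that ties are broken in a fixed order and the initial number of switchings is bounded (Theorem 1).

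(iii) For each even $k\ge4$ there is a single such problem on which the iterates converge in $L_2$ to an optimal control, while every $\varepsilon$-optimal iterate has at least $2^{c\varepsilon^{-(1-2/k)}}$ switchings (Theorem 3).

Switchings have been studied extensively for *optimal* controls. See Sussmann [11] for bounds based on analyticity, Caponigro et al. [4] for chattering, and Dalin et al. [5] for recent results on linear systems. We know of no earlier bounds of the above kind for the iterates of a strong variations algorithm. Our examples are in the spirit of the example of Klee and Minty [8] for the simplex method. Two familiar ideas enter the construction: repeated folding multiplies oscillations, as in Telgarsky [12], and zigzagging slows down a linearization method, as in Canon and Cullum [3]. The difficulty is to obtain exact folding from linear dynamics and convex costs, and to preserve it while the step lengths tend to zero.

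Section 2 states the algorithm and Section 3 gives the upper bounds. The examples are built in Sections 4 and 5. Appendix A shows that a different choice of the overwritten set avoids the growth.

## 2. The Algorithm and Its Switching Count

Let $T=[0,1]$, let $\mu$ be Lebesgue measure, and let $U\subset R^m$ be finite. A control is a measurable function $u:T\to U$. We identify controls, and subsets of $T$, which agree up to a null set. The problem is

$$\min\ g_0(u)\triangleq\int_0^1L(x^u(t),u(t),t)\,dt+h_0(x^u(1)),\tag{1}$$

$$\dot x^u=f(x^u,u,t),\qquad x^u(0)=\xi_0\in R^n.\tag{2}$$

The functions $f,L,h_0$ may also depend on a parameter in a compact box $\Pi$, which we suppress. Taking $\Pi$ to be a point gives a single problem.

**Assumption 1:** For each control value, $f$, $L$ and $h_0$ are real analytic on a neighborhood of $R^n\times T\times\Pi$. The ratio $\|f\|/(1+\|x\|)$ is bounded on $R^n\times U\times T\times\Pi$.

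**Definition 1:** The problem is *convex* if $f=A(t)x+b(u,t)$ and $L=L_1(x,t)+L_2(u,t)$, where $L_1$ and $h_0$ are convex in $x$.

Let $H=L+\lambda^Tf$, and let the multiplier $\lambda^u$ solve

$$-\dot\lambda=\nabla_xH(x^u,u,\lambda,t),\qquad\lambda(1)=\nabla h_0(x^u(1)).$$

Write $H^u(w,t)=H(x^u(t),w,\lambda^u(t),t)$, and define

$$d_u(t)\triangleq H^u(u(t),t)-\min_{w\in U}H^u(w,t),\qquad \Theta(u)\triangleq\int_0^1d_u\,dt,\qquad I_u\triangleq\{t:d_u(t)\ge\Theta(u)\}.\tag{3}$$

We call $d_u$ the *defect*. The optimality function of [13] is $\theta=-\Theta$. We also write $e(u)=g_0(u)-\inf g_0$.

For $\beta\in[0,1]$, let

$$I_{\beta u}\triangleq\begin{cases}I_u\cap[0,\tau],&\beta\le\mu(I_u),\\ I_u\cup[0,\tau],&\beta>\mu(I_u),\end{cases}\tag{4}$$

where $\tau$ is chosen to make $\mu(I_{\beta u})=\beta$. These are the sets specified by (24)–(28) of [13].

**Algorithm 1** (Mayne and Polak [10], in the form given in [13]):

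*Step 0:* Choose a control $u^0$ and put $i=0$.

*Step 1:* Put $u=u^i$. Compute $x^u$, $\lambda^u$, and a control $\check u$ which minimizes $H^u(\cdot,t)$ at each $t$. Stop if $\Theta(u)=0$.

*Step 2:* Let $u_\beta$ equal $\check u$ on $I_{\beta u}$ and $u$ elsewhere. Find the largest $\alpha\in[0,1]$ for which

$$g_0(u_\beta)-g_0(u)\le-\beta\,\Theta(u)/2\qquad\text{for all }\beta\in[0,\alpha].\tag{5}$$

*Step 3:* Put $u^{i+1}=u_\alpha$, increase $i$ by one, and return to Step 1.

If the Hamiltonian has several minimizers throughout an interval, $\check u$ can switch arbitrarily often there. The upper bounds therefore need a rule for ties. The lower bounds do not.

**Assumption 2:** $\check u(t)$ is the first minimizer in a fixed ordering of $U$.

**Definition 2:** $N(u)$ is the least number of jumps of a step function equal to $u$ almost everywhere, and is infinite if there is none. For a run of Algorithm 1, let

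$$i_\varepsilon\triangleq\min\{i:\Theta(u^i)\le\varepsilon\},\qquad N_\varepsilon\triangleq\max_{i\le i_\varepsilon}N(u^i).$$

## 3. Upper Bounds for Analytic Problems

Assumption 1 holds throughout this section, and all constants are uniform on $\Pi$. The first two lemmas are standard (see [6], [10], and Lemma 3 of [13]). We include their short proofs.

**Lemma 1:** There is a $K>0$ such that all controls $u,u'$ satisfy $\Theta(u)\le K$, $e(u)\le K$, and

$$g_0(u')-g_0(u)\le\int_0^1[H^u(u'(t),t)-H^u(u(t),t)]\,dt+K\,\mu\{u'\ne u\}^2.\tag{6}$$

The iterates of Algorithm 1 satisfy

$$g_0(u^{i+1})\le g_0(u^i)-\Theta(u^i)^2/(4K).\tag{7}$$

If the problem is convex, then $e(u)\le\Theta(u)$ for every $u$.

*Proof:* By Gronwall's inequality, all states and multipliers are uniformly bounded. Hence so are $\Theta$ and $e$. Put $x=x^u$, $x'=x^{u'}$, $\lambda=\lambda^u$ and $\beta=\mu\{u'\ne u\}$. Integration by parts gives

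$$\begin{aligned}g_0(u')-g_0(u)={}&\int_0^1[H(x',u',\lambda,t)-H(x,u,\lambda,t)-\nabla_xH(x,u,\lambda,t)^T(x'-x)]\,dt\\&+h_0(x'(1))-h_0(x(1))-\lambda(1)^T(x'(1)-x(1)).\end{aligned}\tag{8}$$

Here $x'-x=O(\beta)$ uniformly. The difference $\nabla_xH(x,u',\lambda,t)-\nabla_xH(x,u,\lambda,t)$ is bounded and vanishes outside a set of measure $\beta$. Taylor expansion in the state now gives (6).

Next, $\int_{I_{\beta u}}d_u\ge\beta\Theta(u)$. In the first case of (4) this is immediate. In the second it follows because $d_u<\Theta(u)$ on the complement of $I_{\beta u}$. By (6), the inequality in (5) therefore holds for $\beta\le\Theta(u)/(2K)$, which proves (7).

For a convex problem, (8) is at least the integral in (6), and this is at least $-\Theta(u)$. Taking the infimum over $u'$ gives the last assertion. ∎

**Lemma 2:** We have $i_\varepsilon\le4K^2/\varepsilon^2$. If the problem is convex, then $i_\varepsilon\le8K/\varepsilon+1$.

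*Proof:* The first bound follows by summing (7). In the convex case $e_i=e(u^i)$ satisfies $e_{i+1}\le e_i-e_i^2/(4K)$, so $e_i\le4K/i$ for $i\ge1$. Suppose that $i=\lfloor i_\varepsilon/2\rfloor\ge1$. Summing (7) from $i$ to $2i-1$ gives $i\varepsilon^2\le4Ke_i\le16K^2/i$. Thus $i\le4K/\varepsilon$. ∎

The next lemma is a special case of Gabrielov's uniform bound on the number of connected components of the fibers of a bounded semianalytic set ([7]; see also [2], Section 3).

**Lemma 3:** Let $F$ be real analytic on a neighborhood of $[0,\rho]\times Q$, where $Q$ is a compact box. There is an integer $J$ such that, for every $\zeta\in Q$, the function $F(\cdot,\zeta)$ either vanishes identically on $[0,\rho]$ or has at most $J$ zeros there.

**Theorem 1:** Suppose that Assumptions 1 and 2 hold and $N(u^0)<\infty$. There are constants $B,C$, independent of $u^0$ and of the parameter, such that

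$$N(u^i)+1\le B^i\,(N(u^0)+1).\tag{9}$$

For $0<\varepsilon\le1$ we have $N_\varepsilon\le(N(u^0)+1)\,2^{C/\varepsilon^2}$. If the problem is convex, then

$$N_\varepsilon\le(N(u^0)+1)\,2^{C/\varepsilon}.\tag{10}$$

*Proof:* Fix a compact box containing every point $(t,x^u(t),\lambda^u(t))$. For each constant control, the state and multiplier equations form an analytic system. By compactness there is a $\rho>0$ such that all solutions starting in this box exist for a time longer than $\rho$. They depend analytically on the elapsed time, the starting point and the parameter.

Along these solutions consider the functions

$$H(x,w',\lambda,t)-H(x,w'',\lambda,t)-c,\qquad w',w''\in U,\quad c\in[0,K].\tag{11}$$

By Lemma 3 there is one $J$ such that each of them is identically zero or has at most $J$ zeros during the elapsed time $\rho$.

Let $N(u)<\infty$. Cut $T$ at the switchings of $u$ and at the multiples of $\rho$. This gives at most $N(u)+1+1/\rho$ intervals. Cut each of them at the isolated zeros of the functions (11) with $c=0$ or $c=\Theta(u)$, obtaining at most $2|U|^2J+1$ subintervals. On the interior of each subinterval, $u$, $\check u$ and the indicator function of $I_u$ are constant. By (4), one more cut makes $u_\alpha$ constant on every piece. This proves (9). The other bounds follow from Lemma 2. ∎

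## 4. A Frequency Multiplier

We now construct a convex problem with seven states, together with controls $w^0,w^1,\dots$, such that minimizing the Hamiltonian of $w^\nu$ yields exactly $w^{\nu+1}$. Each control oscillates 32 times faster than its predecessor, on an initial interval 4 times shorter.

The minimization quantizes an oscillating multiplier into 64 levels. The dynamics converts the sequence of levels into a faster square wave, whose second integral is the next oscillating multiplier. There are three copies of this device, and a quartic terminal cost makes them act in cyclic order. This prevents the slower oscillation from interfering with the faster one.

Let $\Lambda(\tau)$ be the distance from $\tau$ to the even integers, and put

$$S(\tau)\triangleq\begin{cases}\Lambda(\tau)^2/2,&\Lambda(\tau)\le1/2,\\ 1/4-(1-\Lambda(\tau))^2/2,&\Lambda(\tau)\ge1/2.\end{cases}$$

The function $S$ is even, 2-periodic and continuously differentiable, and it increases strictly on $[0,1]$. We have $0\le S\le1/4$, $|S'|\le1/2$, and $S''=\operatorname{sgn}\cos\pi\tau$ almost everywhere. Both $S$ and $S'$ vanish at the even integers.

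For $j=1,\dots,64$, define

$$c_j\triangleq S''\!\left(\frac{2j-1}4\right),\qquad r_j\triangleq j-\frac{65}2,\qquad b_j\triangleq\sum_{l=1}^{j-1}S\!\left(\frac l{64}\right).\tag{12}$$

Thus $b_1=0$, $\sum r_j=0$ and $|r_j|<32$. Let $\bar b>0$ be the mean of the $b_j$.

**Definition 3:** The state is $(y,z,q)\in R^3\times R^3\times R$, with initial value zero. The components of $y$ and $z$ are indexed modulo 3. The control $w$ is the velocity of the state, and takes values in a set $W$ of 193 points, called modes. The *idle* mode is the zero vector. The mode $(a,j)$, for $a\in\{0,1,2\}$ and $1\le j\le64$, is given by

$$\dot y_a=1,\qquad\dot z_a=c_j,\qquad\dot z_{a-1}=r_j,\qquad\dot q=b_j,\tag{13}$$

with the other velocities zero. For a parameter $\ell\in[0,1]$, the cost is

$$G(w)\triangleq\int_0^1\Big[\frac{\ell^3}2\|z\|^2+512\,t^3\sum_a\dot y_a\Big]dt+\frac14\sum_a\big(2y_a(1)-y_{a+1}(1)\big)^4+\frac{q(1)^6}{6\cdot4096\,\bar b^5}.\tag{14}$$

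This problem is convex. Notice that $\sum_a\dot y_a$ is a linear function of the control, equal to 0 in the idle mode and to 1 in all others.

**Definition 4:** For $0<\ell\le1/10$ and $\nu=0,1,\dots$, put

$$\ell_\nu\triangleq\ell\,4^{-\nu},\qquad p_\nu\triangleq\tfrac12\ell\,32^{-\nu}.$$

The control $w^\nu$ is idle on $(\ell_\nu,1]$. For almost every $t<\ell_\nu$ it is in the mode

$$\big(\nu\bmod3,\ \lceil64\Lambda(t/p_\nu)\rceil\big).\tag{15}$$

The interval $[0,\ell_\nu]$ consists of $2\cdot8^\nu$ *sweeps* of length $p_\nu$. In each sweep the level $j$ passes through its 64 values, alternately upward and downward, and spends equal time at each. Hence

$$N(w^\nu)=126\cdot8^\nu+1.\tag{16}$$

**Lemma 4:** For all but finitely many $t$, the Hamiltonian of the control $w^\nu$ has the unique minimizer $w^{\nu+1}(t)$.

*Proof:* Put $a=\nu\bmod3$, $p=p_{\nu+1}$, and

$$\omega\triangleq\ell^3p^2=\ell_\nu^5/4096.$$

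We first compute the multipliers. Those of $y$ and $q$ are constant in time. At $t=1$ we have $y_a=\ell_\nu$, $y_{a\pm1}=0$ and $q=\bar b\ell_\nu$. Differentiating the terminal cost gives

$$\lambda_{y_a}=17\ell_\nu^3,\qquad\lambda_{y_{a+1}}=-8\ell_\nu^3,\qquad\lambda_{y_{a-1}}=-2\ell_\nu^3,\qquad\lambda_q=\omega.\tag{17}$$

The remaining multipliers are $\lambda_z(t)=\ell^3\int_t^1z$. Since $z_{a+1}\equiv0$, we have $\lambda_{z_{a+1}}\equiv0$.

The level in (15) equals $j$ when the distance from $t/p$ to the multiples of 64 lies between $(j-1)/2$ and $j/2$. By (12), it follows that $\dot z_a=S''(t/p)$ on $[0,\ell_\nu]$. Thus $z_a=pS'(t/p)$ there. Since $\ell_\nu/p$ is an even integer, $z_a$ vanishes after $\ell_\nu$, and

$$\lambda_{z_a}(t)=-\omega\Sigma(t),\qquad\Sigma(t)\triangleq\begin{cases}S(t/p),&t\le\ell_\nu,\\0,&t\ge\ell_\nu.\end{cases}\tag{18}$$

Because $\sum r_j=0$, the state $z_{a-1}$ vanishes at the end of every sweep, and $|z_{a-1}|\le32p_\nu$. On an upward sweep followed by a downward one, its derivative is symmetric about the midpoint. So $z_{a-1}$ is antisymmetric there and has integral zero. Consequently

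$$|\lambda_{z_{a-1}}|\le64\ell^3p_\nu^2=16\ell_\nu^5.\tag{19}$$

We now compare the modes. Let $E_{a',j}(t)$ be the Hamiltonian of the mode $(a',j)$ minus that of the idle mode. Since $8\ell_\nu^3=512\ell_{\nu+1}^3$, equations (17) and (18) give

$$E_{a+1,j}(t)=512(t^3-\ell_{\nu+1}^3)+\omega\,[\,b_j-r_j\Sigma(t)\,].\tag{20}$$

In particular, $E_{a+1,1}\le512t^3-8\ell_\nu^3+\ell_\nu^5$. For $a'\ne a+1$, on the other hand, (17)–(19) give

$$E_{a',j}\ge512t^3-2\ell_\nu^3-33\cdot16\,\ell_\nu^5.$$

As $529\ell_\nu^2<6$, no mode with $a'\ne a+1$ is ever a minimizer.

Let $\Psi(s)=\min_j(b_j-r_js)$. Then $\Psi(0)=0$, and $\Psi$ is Lipschitz with constant 32. The function $\Sigma$ is Lipschitz with constant $1/(2p)$. It vanishes at $\ell_{\nu+1}$, because $\ell_{\nu+1}/p$ is even. Therefore

$$|\omega\Psi(\Sigma(t))|\le16\ell^3p\,|t-\ell_{\nu+1}|\le8\ell_{\nu+1}^2\,|t-\ell_{\nu+1}|.$$

The first term of (20) has absolute value at least $512\ell_{\nu+1}^2|t-\ell_{\nu+1}|$. Hence $\min_jE_{a+1,j}(t)$ has the sign of $t-\ell_{\nu+1}$. The idle mode is thus the unique minimizer for $t>\ell_{\nu+1}$, and is not a minimizer for $t<\ell_{\nu+1}$.

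Finally, for $t<\ell_{\nu+1}$,

$$E_{a+1,j+1}(t)-E_{a+1,j}(t)=\omega\,[\,S(j/64)-S(\Lambda(t/p))\,].$$

Since $S$ increases strictly on $[0,1]$, the unique minimizing level is $\lceil64\Lambda(t/p)\rceil$ whenever $64\Lambda(t/p)$ is not an integer. This is (15) for $\nu+1$. ∎

Lemma 4 already shows that the method of successive approximations [9], which replaces $u$ by $\check u$ everywhere, can construct more than $8^i$ switchings in $i$ iterations on a convex problem. But the cost then decreases geometrically, so the count is only polynomial in the accuracy. We shall slow the convergence down with a second system. The next lemma ensures that the first system hardly disturbs the second.

**Lemma 5:** There is an absolute constant $C_0$ with the following properties.

(i) The defect of $w^\nu$ vanishes after $\ell_\nu$ and is at most $C_0\ell_\nu$ before it.

(ii) If $w$ and $w'$ are idle after $\ell_\nu$, then $|G(w')-G(w)|\le C_0\ell_\nu\,\mu\{w'\ne w\}$.

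*Proof:* After $\ell_\nu$ the idle mode is minimizing, by Lemma 4. Before $\ell_\nu$, every $E_{a',j}$ is $O(\ell_\nu^3)$ by (17)–(19). This proves (i).

In (ii), the two trajectories are uniformly $O(\ell_\nu)$, and their difference is $O(\mu\{w'\ne w\})$. The terms of (14) which involve the state are homogeneous of degree at least two and have bounded coefficients. The coefficient $512t^3$ of the control is at most $512\ell_\nu^3$ wherever $w\ne w'$. The estimate follows. ∎

## 5. Convex Problems with Exponentially Many Switchings

We add a control $v\in\{-1,0,1\}$ and two states, which start at zero and have velocities $v$ and $1-|v|$. Their terminal values are

$$D\triangleq\int_0^1v\,dt,\qquad\sigma\triangleq\mu\{v=0\}.$$

**Definition 5:** For a convex polynomial $\varphi$, the problem $\mathcal P(\ell,\varphi)$ is to minimize

$$g_0(w,v)\triangleq G(w)+\tfrac12D^2+\varphi(\sigma).\tag{21}$$

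This is a convex problem with dynamics $\dot x=u$ in $R^9$ and the fixed control set

$$U=W\times\{(-1,0),(0,1),(1,0)\}.$$

Its Hamiltonian is the sum of those of the two systems. The systems interact only through the algorithm, which overwrites both controls on the same set of times.

We shall show that the algorithm falls into a cycle of three short steps. The first reduces $\sigma$ but increases $|D|$. The other two reduce $|D|$ again, each overshooting zero. The third step, and only the third, advances the frequency multiplier.

Let $\gamma\in(0,1/10]$ be a small absolute constant, to be fixed in Lemma 6. From now on $0<\ell\le1/10$.

**Definition 6:** A control $(w,v)$ has *rank* $\nu$ if, with $\delta=\varphi'(\sigma)$,

(a) $w=w^\nu$ and $\ell_\nu\le\gamma\delta$;

(b) $\{v=0\}=[1-\sigma,1]$;

(c) $\delta/12\le|D|\le\delta/4$;

(d) $v=\operatorname{sgn}D$ on $[0,\ell_\nu]$.

**Lemma 6:** The following holds if $\gamma$ is sufficiently small. Suppose that $u^i$ has rank $\nu$, and that its values of $\sigma$ and $\delta$ satisfy

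$$|\sigma-\tfrac13|\le\gamma,\qquad0<\delta\le\gamma,\qquad\varphi''\le\gamma\ \text{ on }[\sigma-3\delta,\sigma].\tag{22}$$

Then $u^i$, $u^{i+1}$ and $u^{i+2}$ all have first component $w^\nu$. At each of them $\Theta>\delta/3$ and the step length is at most $2\delta$. The control $u^{i+3}$ has rank $\nu+1$, and its values $\sigma'$, $\delta'$ satisfy

$$\delta\le\sigma-\sigma'\le2\delta,\qquad\delta/2\le\delta'\le\delta.\tag{23}$$

*Proof:* Keep $\delta$ fixed at its value for $u^i$, and write $A\approx B$ when $|A-B|$ is at most an absolute constant times $\gamma\delta$. Within the proof, $D$ and $\sigma$ refer to the current iterate. At each of the three iterates we shall have

$$w=w^\nu,\quad\{v=0\}=[1-\sigma,1],\quad0<|D|\le2\delta,\quad|\sigma-\tfrac13|\le3\gamma,\quad\varphi'(\sigma)\approx\delta.\tag{24}$$

We first describe a step from any control satisfying (24).

The part of the Hamiltonian which depends on $v$ is $Dv+\varphi'(\sigma)(1-|v|)$. By Lemma 4, the minimizer is therefore $\check u=(w^{\nu+1},-\operatorname{sgn}D)$, uniquely almost everywhere. Put

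$$P=\{v=\operatorname{sgn}D\},\qquad M=\{v=-\operatorname{sgn}D\},\qquad Z=\{v=0\}.$$

Then $\mu(Z)=\sigma$ and $2\mu(P)=1-\sigma+|D|$. For small $\gamma$, both $P$ and $Z$ have measure greater than $3\delta$. By Lemma 5(i) and $\ell_\nu\le\gamma\delta$,

$$d_u\approx2|D|\ \text{ on }P,\qquad d_u\approx0\ \text{ on }M,\qquad d_u\approx|D|+\delta\ \text{ on }Z.\tag{25}$$

Integration gives

$$\Theta\approx|D|+D^2+\sigma\delta\approx|D|+\delta/3.\tag{26}$$

Thus $Z\subset I_u$, and $M$ is disjoint from $I_u$. There are two cases to consider.

*Case A: $|D|\le\delta/4$.* By (25) and (26), $P$ is disjoint from $I_u$, so $I_u=Z$. For $0<\beta\le3\delta$, the set $I_{\beta u}$ is the initial subinterval of $Z$ of length $\beta$. Overwriting it leaves $w$ unchanged, replaces $D$ by $D-\beta\operatorname{sgn}D$, and replaces $\sigma$ by $\sigma-\beta$. We use this case only at $u^i$, where (22) gives

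$$\frac{g_0(u_\beta)-g_0(u)}\beta+\frac\Theta2\approx-|D|-\delta+\frac\beta2+\frac\Theta2\approx\frac12\Big(\beta-|D|-\frac{5\delta}3\Big).$$

The error is uniform in $\beta$. So the inequality in (5) holds for all $\beta$ up to $|D|+5\delta/3-O(\gamma\delta)$, and fails at a point $|D|+5\delta/3+O(\gamma\delta)<3\delta$. Hence

$$\alpha\approx|D|+\tfrac53\delta,\qquad D_{\rm new}\approx-\tfrac53\delta\operatorname{sgn}D.\tag{27}$$

*Case B: $|D|\ge\delta/2$.* Now (25) and (26) give $I_u=P\cup Z$. Since $P$ precedes $Z$, for $0<\beta\le3\delta$ the set $I_{\beta u}$ is the initial part of $P$ of measure $\beta$. Overwriting it leaves $Z$ unchanged and replaces $D$ by $D-2\beta\operatorname{sgn}D$. By Lemma 5(ii), the change in $G$ is at most $C_0\gamma\delta\beta$ in absolute value. Therefore

$$\frac{g_0(u_\beta)-g_0(u)}\beta+\frac\Theta2\approx-2|D|+2\beta+\frac\Theta2\approx2\Big(\beta-\frac{3|D|}4+\frac\delta{12}\Big).$$

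As in Case A, we conclude that

$$\alpha\approx\tfrac34|D|-\tfrac1{12}\delta,\qquad D_{\rm new}\approx-\big(\tfrac12|D|-\tfrac16\delta\big)\operatorname{sgn}D.\tag{28}$$

We can now follow the three steps. The first is of type A. By (27) and condition (c), its length lies between $\delta$ and $2\delta$ for small $\gamma$. By (22), it lowers $\varphi'(\sigma)$ by at most $2\gamma\delta$. Steps of type B do not change $\sigma$. Applying (27) once and (28) twice gives the following table, in which $\chi\in[1/12,1/4]$ and the numerical entries have errors $O(\gamma)$.

| Iterate | Case | $\lvert D\rvert/\delta$ | $\Theta/\delta$ | $\alpha/\delta$ |
|---|---|---|---|---|
| $u^i$ | A | $\chi$ | $\chi+1/3$ | $\chi+5/3$ |
| $u^{i+1}$ | B | $5/3$ | $2$ | $7/6$ |
| $u^{i+2}$ | B | $2/3$ | $1$ | $5/12$ |
| $u^{i+3}$ | | $1/6$ | | |

The sign of $D$ changes at each step.

To justify the use of (24), it remains to follow $w$, and for this we follow the interval $[0,\ell_\nu]$. At $u^i$ it lies in $P$, by (d), so the step of type A does not touch it. At $u^{i+1}$ the sign of $D$ has changed, so it lies in $M$ and is again untouched. Outside this interval both $w^\nu$ and $w^{\nu+1}$ are idle. Thus $w=w^\nu$, and (24) holds, at all three iterates.

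At $u^{i+2}$ the interval lies in $P$ once more. Its length is at most $\gamma\delta$, which is less than $\alpha\approx5\delta/12$. Since the step overwrites an initial part of $P$, it overwrites all of $[0,\ell_\nu]$. Hence $u^{i+3}$ has first component exactly $w^{\nu+1}$, and its second component equals the new sign of $D$ on $[0,\ell_\nu]$.

Fix $\gamma$ small enough for the finitely many inequalities above. Then (23) holds, and $\ell_{\nu+1}\le\gamma\delta/4\le\gamma\delta'$. The table gives condition (c) for $u^{i+3}$, as well as the stated bounds on $\Theta$ and $\alpha$. Condition (b) is preserved in both cases. So $u^{i+3}$ has rank $\nu+1$. ∎

Both of our examples start in the same way. Given $\varphi$ and $\sigma_0$ satisfying (22), with $\delta_0=\varphi'(\sigma_0)$, take $\ell=\gamma\delta_0$ and $t_1=(1-\sigma_0+\delta_0/6)/2$. Put

$$u^0=(w^0,v^0),\qquad v^0=\begin{cases}1&\text{on }[0,t_1),\\-1&\text{on }[t_1,1-\sigma_0),\\0&\text{on }[1-\sigma_0,1].\end{cases}\tag{29}$$

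Then $D=\delta_0/6$, so $u^0$ has rank 0. By (16), $N(u^0)=129$. We write $\sigma_\nu$ and $\delta_\nu$ for the values belonging to $u^{3\nu}$.

The first of our two main results shows that (10) is sharp.

**Theorem 2:** Let $0<\varepsilon\le\gamma/3$, $\varphi(\sigma)=3\varepsilon\sigma$, $\sigma_0=1/3+\gamma$ and $\ell=3\gamma\varepsilon$. The convex problem $\mathcal P(\ell,\varphi)$ has an optimal control with one switching. Algorithm 1, started from (29), satisfies

$$N_\varepsilon\ge2^{\gamma/\varepsilon}.\tag{30}$$

All these problems belong to one family satisfying Assumption 1. Hence (10) cannot be improved except in the value of $C$.

*Proof:* The cost is nonnegative. It vanishes when $w$ is idle and $v$ changes from $1$ to $-1$ at $t=1/2$.

Here $\delta=3\varepsilon$ at all iterates, and $\varphi''=0$. Let $\nu^*=\lfloor\gamma/(3\varepsilon)\rfloor$. Each application of Lemma 6 lowers $\sigma$ by at most $6\varepsilon$. By induction, $u^{3\nu}$ has rank $\nu$ and satisfies (22) for every $\nu\le\nu^*$. Thus $\Theta(u^i)>\varepsilon$ for $i\le3\nu^*+2$, and (16) gives

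$$N_\varepsilon\ge N(u^{3\nu^*})\ge126\cdot8^{\nu^*}\ge8^{\nu^*+1}\ge2^{\gamma/\varepsilon}.$$

Finally, the data are polynomials in the state, the time and the parameters $(\ell,\varepsilon)\in[0,1]^2$. ∎

In Theorem 2 the problem depends on the accuracy. Almost the same growth occurs on a fixed problem. We write $A_i\asymp B_i$ when $A_i/B_i$ lies between positive constants independent of $i$.

**Theorem 3:** Let $k\ge4$ be even, and let $\varphi(\sigma)=(\sigma-1/3)^k/k$. Choose $s_0\in(0,\gamma]$ with $(k-1)s_0^{k-2}\le\gamma$, and put $\sigma_0=1/3+s_0$ and $\ell=\gamma s_0^{k-1}$. The convex problem $\mathcal P(\ell,\varphi)$ has an optimal control with two switchings. Algorithm 1, started from (29), constructs an infinite sequence which converges in $L_2$ to an optimal control and satisfies

$$N(u^i)\ge2^{i+1},\qquad e(u^i)\asymp(i+1)^{-k/(k-2)}.\tag{31}$$

Consequently there is a $c>0$ such that, for every $\varepsilon>0$, each iterate with $e(u^i)\le\varepsilon$ or $\Theta(u^i)\le\varepsilon$ satisfies

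$$N(u^i)\ge2^{\,c\,\varepsilon^{-(1-2/k)}}.\tag{32}$$

*Proof:* The cost is nonnegative. It vanishes when $w$ is idle and $v$ takes the values $1,-1,0$ on successive thirds of $T$. Hence $e=g_0$.

Put $s_\nu=\sigma_\nu-1/3$, so that $\delta_\nu=s_\nu^{k-1}$. If $0<s_\nu\le s_0$, then $3\delta_\nu\le\gamma s_\nu$, and (22) holds. If also $u^{3\nu}$ has rank $\nu$, then (23) gives $0<s_{\nu+1}<s_\nu$. By induction, Lemma 6 applies for every $\nu$. The first component of $u^i$ is therefore $w^{\lfloor i/3\rfloor}$, and (16) gives $N(u^i)\ge126\cdot2^{i-2}\ge2^{i+1}$.

By (23) and the mean value theorem,

$$k-2\le s_{\nu+1}^{2-k}-s_\nu^{2-k}\le4(k-2).$$

Thus $s_\nu\asymp(\nu+1)^{-1/(k-2)}$. Comparing $w^\nu$ with the idle control in Lemma 5(ii), we obtain

$$s_\nu^k/k\le g_0(u^{3\nu})\le s_\nu^k/k+\delta_\nu^2+C_0\ell_\nu^2=O(s_\nu^k).$$

Since the costs decrease with $i$, this proves (31). The bound (32) follows from (31) and the inequality $e\le\Theta$ of Lemma 1.

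The step lengths have sum at most $6\sum_\nu\delta_\nu\le6s_0$, by (23). So the iterates converge in $L_1$, and, being uniformly bounded, in $L_2$. The limit takes values in $U$, and its cost is zero by continuity. ∎

**Remark:** The Hamiltonian of (21) is affine in $u$, and at every step used above its minimizer over $U$ is unique almost everywhere. That point is then also the unique minimizer over the convex hull of $U$. The lower bounds (30) and (32) therefore remain true when $U$ is replaced by this polytope. In that form the examples minimize a convex functional over a convex set of controls.

## Conclusion

For convex analytic problems with finitely many control values and a fixed rule for ties, the worst-case logarithm of the number of switchings constructed by Algorithm 1 has exact order $1/\varepsilon$. The growth can occur even when an optimal control has at most two switchings and the iterates converge in $L_2$. Theorem 3 also shows that the exponent in the rate $e(u^i)=O(1/i)$ cannot be increased on the class of convex polynomial problems.

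The lower bounds concern the algorithm as stated in [13], with exact integration and the step rule (5). We do not claim that they survive discretization or perturbation of the data. We have not determined whether a single convex analytic problem can attain $2^{c/\varepsilon}$, nor where the worst case for nonconvex analytic problems lies between $2^{c/\varepsilon}$ and $2^{C/\varepsilon^2}$.

## APPENDIX A: Strong Variations on a Single Interval

The growth is not a necessary price for the decrease (7). The following variant uses the known idea of inserting one mode at a time (see [1]). Under Assumption 1, enlarge $K$ so that it is also a Lipschitz constant for all the functions $t\mapsto H^u(w,t)$, and suppose that $K$ is known.

Given $u$ with $\Theta=\Theta(u)>0$, divide $T$ into $R=\lceil8K/\Theta\rceil$ equal intervals. Choose one on which the integral of $d_u$ is largest. On that interval, replace $u$ by a constant $w$ which minimizes the Hamiltonian at its left endpoint.

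**Theorem A1:** On a convex problem satisfying Assumption 1, this variant reaches $\Theta\le\varepsilon$, for $0<\varepsilon\le1$, in $O(1/\varepsilon)$ iterations. Until then its iterates have at most $N(u^0)+O(1/\varepsilon)$ switchings.

*Proof:* On the chosen interval, $\int d_u\ge\Theta/R$, and $H^u(w,t)$ exceeds the minimum of the Hamiltonian by at most $2K/R$. Since $8K/\Theta\le R\le9K/\Theta$, inequality (6) bounds the change in cost by

$$-\frac\Theta R+\frac{3K}{R^2}\le-\frac{5\Theta}{8R}\le-\frac{\Theta^2}{15K}.$$

The proof of Lemma 2 now applies with $15K$ in place of $4K$. Each iteration adds at most two switchings. ∎
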